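\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewenvironment{proof}{\noindent\textbf{Proof.\ \ }}{\quad$\blacksquare$\medskip}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{\textbf{Finite-Valued Inputs that a Reservoir\\ Mistakes for White Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fixed point of the Foias operator of a driven system is the law of its state under independent inputs. Dependent inputs can produce the same law, and this paper determines how little randomness they can have. We consider continuous driven systems with finitely many input values, a compact state space, and the echo state property. Among the stationary inputs with a given marginal whose next value is independent of the current state, the entropy rates fill an interval. Its upper end is the entropy of the marginal, and its length is the entropy that the state map erases in one step. Every value is attained by a weakly mixing input and, if the lower end is positive, by a K-process. When only the input marginal and the state law are prescribed, the least entropy is the value of an optimal transport problem. As applications, every self-similar measure other than a point mass is generated by a K-process whose entropy equals its dimension times its Lyapunov exponent, and a M\"untz-type condition characterizes the banks of linear neurons whose state laws detect all temporal dependence in finite-valued stationary inputs.
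\end{abstract}

\section{Introduction}

A {\bf reservoir} or {\bf driven system} is a map $g:U\times X\to X$ that converts an input sequence into a state sequence through the recursion $x_{n+1}=g(u_n,x_n)$. It has the {\bf echo state property} \cite{Jaeger}, also called the {\bf unique solution property (USP)}, when each bi-infinite input admits exactly one bi-infinite state sequence. Manjunath and Ortega \cite{MO} studied the statistics of the states by means of the {\bf Foias operator} \cite{LM}
\[
P_g(\theta,\mu)=g_*(\theta\otimes\mu),
\]
which updates a state law $\mu$ with an input of law $\theta$. Under a contractivity hypothesis they obtained a unique fixed point $\mu_\theta$ of $P_g(\theta,\cdot)$ and studied its dependence on $\theta$.

The measure $\mu_\theta$ is the state law under {\bf white noise}, by which we mean independent inputs with law $\theta$. The identity stated in \cite[Theorem 4.16(ii)]{MO} would make it the state law under every stationary input with marginal $\theta$, but this needs a restriction. Indeed, feed the linear neuron $g(u,x)=ax+u$, $0<a<1$, with the symmetric Markov chain on $\{-1,1\}$ that has correlations $r^{|n|}$. The variance of the state is
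\[
\frac{1}{1-a^2}\cdot\frac{1+ar}{1-ar},
\]
which depends on $r$. Ortega and Rossmannek \cite{OR1} pointed out that the Foias approach is confined to a very limited class of inputs, those that create no dependence with the states. They developed a theory that avoids this restriction \cite{OR1,OR2}.

Here we ask how limited the class is at the level of a single time step. Call a stationary input {\bf white for $g$} if $u_0$ is independent of $x_0$. No readout of the state can then predict anything about the next input, and the state law is exactly $\mu_\theta$. Our questions are the following. {\bf (i)} How small can the entropy rate of such an input be? {\bf (ii)} What changes if we only require that the state law be $\mu_\theta$? {\bf (iii)} Can these inputs be chosen with good mixing properties, or must they contain a deterministic component?

We answer them for continuous systems with the USP, finite $U$, and compact $X$. The relevant quantity is the {\bf erasure entropy}
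\[
\eta_\theta=H\big((u,x)\mid g(u,x)\big),\qquad (u,x)\sim\theta\otimes\mu_\theta .
\]
Theorem \ref{thm:foias} shows that the entropy rates of the inputs that are white for $g$ and have marginal $\theta$ form exactly the interval
\begin{equation}\label{eq:interval}
[\,H(\theta)-\eta_\theta,\ H(\theta)\,].
\end{equation}
Thus {\it the randomness that can be saved equals the information that the reservoir erases}. If the lower end is positive, then every value, the lower end included, is attained by a {\bf K-process}. Such a process has a trivial tail and is mixing of all orders. Question {\bf (ii)} leads to an optimal transport problem between $\theta$ and $\mu_\theta$, whose value can be strictly smaller. In both versions, white noise is the only admissible input if and only if $\eta_\theta=0$.

For the linear neuron with fair $\pm1$ inputs and transcendental $a\in(1/2,1)$, the least entropy is exactly $\log(1/a)$. For every $a\in(0,1)$ it is at most $\log(1/a)$. When $a=0.99$, for instance, a K-process with less than $0.015$ bits of entropy per step gives the same joint law of input and state as a fair coin.

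Several ingredients come from earlier work. For injective contractions of Euclidean space, our lower bound is the {\bf projection entropy} of Feng and Hu \cite{FH}, which under white noise is a Furstenberg entropy \cite{Furstenberg}. Feng and Hu proved that it never exceeds the entropy rate and related it to dimension. For non-injective maps there is an additional term, of the type introduced by Ruelle as folding entropy \cite{Ruelle}. The map that we use to attain the bound is a form of the one with which Murray and Elliott \cite{ME} and Neal \cite{Neal} run Monte Carlo algorithms on dependent random numbers. It is related to bits-back coding \cite{TBB} and to the recycling of randomness in space-bounded computation \cite{RR}. When only finite-dimensional marginals of a finite-valued process are prescribed, entropy is not an obstruction \cite{Kieffer,AP}. Finally, our category arguments follow the tradition of \cite{Sigmund,Rudolph}. What is new, to our knowledge, is that the bound is attained for every realizable joint law of input and state, together with the mixing statements and the transport formula.

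The paper is arranged as follows. Section \ref{sec:prelim} fixes the setup. Section \ref{sec:lossless} constructs inputs of least entropy and proves an exact entropy balance. Section \ref{sec:mixing} contains the main technical step (Proposition \ref{prop:block}), the two main results (Theorems \ref{thm:spectrum} and \ref{thm:foias}), and the applications. Section \ref{sec:conclusions} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf The setup.} Throughout the paper, $U$ is a finite set, $X$ is a compact metric space, and $g:U\times X\to X$ is continuous and has the USP. We write $g_u=g(u,\cdot)$, $u_m^n=(u_m,\dots,u_n)$, $u_{<n}=(u_k)_{k<n}$, and so on. By the USP, the nested compact sets $g_{u_{-1}}\circ\cdots\circ g_{u_{-n}}(X)$ shrink to the single point $x_0$ \cite[Section 3]{MO}. Hence $x_n$ is a fixed continuous function of $u_{<n}$. We set $y_n=(u_n,x_n)$, so that $x_{n+1}=g(y_n)$.

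An {\bf input} is a probability measure $\Theta$ on $U^{\Z}$ that is invariant under the shift $T$. Inputs carry the weak topology. A fixed point of $P_g(\theta,\cdot)$ defines a stationary solution driven by white noise, so the fixed point is unique: it is the law $\mu_\theta$ of $x_0$ under $\theta^{\Z}$. The shrinking property also shows that the iterates of $P_g(\theta,\cdot)$ converge weakly to $\mu_\theta$.

\medskip
\noindent{\bf Entropy.} Logarithms are natural and $I$ denotes mutual information. We use the following standard facts \cite{Rokhlin,Walters}. For a variable $y$ in a standard Borel space, $H(y\mid\mathcal G)$ is the supremum of $H(Q\mid\mathcal G)$ over the finite-valued functions $Q$ of $y$. If $\mathcal G_m\uparrow\mathcal G$ and $H(y\mid\mathcal G_1)<\infty$, then $H(y\mid\mathcal G_m)\downarrow H(y\mid\mathcal G)$. The {\bf entropy rate}
\[
h(\Theta)=H(u_0\mid u_{<0})=H(u_0\mid u_{>0})
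\]
is affine and upper semicontinuous in $\Theta$. The two tails $\bigcap_n\sigma(u_{<-n})$ and $\bigcap_n\sigma(u_{>n})$ agree modulo null sets. They form the {\bf Pinsker algebra} $\mathcal P$, which contains the invariant events. An input is a K-process when $\mathcal P$ is trivial.

\medskip
\noindent{\bf Plans.} A {\bf plan} for $g$ is a probability measure $\pi$ on $U\times X$ such that $g_*\pi$ equals the $X$-marginal $\pi_X$. The law of $y_0$ under any input is a plan. Let $\mathcal R(\pi)$ be the compact convex set of inputs under which $y_0$ has law $\pi$.

For $y=(u,x)$ with law $\pi$, let $q(y)$ be the conditional probability of $u$ given $x$. Let $\kappa_{x'}$ be the conditional law of $y$ given $g(y)=x'$, and put $\kappa(y)=\kappa_{g(y)}(\{y\})$. We call $q$ and $\kappa$ the {\bf forward} and {\bf backward weights}, and define
\begin{gather*}
h^+(\pi)=H(u_0\mid x_0)=-\int\log q\,d\pi,\qquad
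\eta(\pi)=H(y_0\mid x_1)=-\int\log\kappa\,d\pi,\\
h^-(\pi)=h^+(\pi)-\eta(\pi).
\end{gather*}
Theorem \ref{thm:balance} will show that $\eta(\pi)$ is finite. If all the maps $g_u$ are injective, then
\begin{equation}\label{eq:projection}
h^-(\pi)=H(u_0\mid x_0)-H(u_0\mid x_1),
\end{equation}
which is the formula that defines projection entropy in \cite{FH}.

Drawing each $u_n$ afresh with probabilities $q(\cdot,x_n)$ gives a stationary Markov chain $(y_n)$. Its input is the {\bf Markov input} $\Lambda_\pi\in\mathcal R(\pi)$. Since $x_0$ is a function of $u_{<0}$,
\begin{equation}\label{eq:upper}
h(\Theta)\le h^+(\pi)=h(\Lambda_\pi)\qquad\text{for all }\Theta\in\mathcal R(\pi).
\end{equation}

\section{Lossless inputs for driven systems}\label{sec:lossless}

A reservoir may discard information, but that information can reappear in later input values. The inputs of least entropy will turn out to be those in which all of it reappears.

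\begin{definition}
An input is {\bf lossless} if $u_{<0}$ is almost surely a measurable function of $(x_0,u_{\ge0})$. By stationarity and induction, this is equivalent to $H(y_0\mid x_1,u_{>0})=0$.
\end{definition}

\noindent{\bf The recycling map.} Fix a plan $\pi$ and, for each $x$, an ordering of $U$ that depends measurably on $x$. Divide the unit interval, in that order, into consecutive intervals $\Delta(u,x)$ of lengths $q(u,x)$. Fix also a Borel injection $\iota:U\times X\to\R$ and put $b(y)=\kappa_{g(y)}(\{\iota<\iota(y)\})$. For $z\in\Delta(y)$, where $y=(u,x)$, define
\begin{equation}\label{eq:recycle}
B(x,z)=\big(g(y),\ b(y)+\kappa(y)s\big),\qquad s=\frac{z-\inf\Delta(y)}{q(y)}.
\end{equation}
The register $z$ first selects the input value and then stores what $g$ erases (compare \cite{ME,Neal}).

If $(x,z)$ has law $\pi_X\otimes{\rm Leb}$, then $y$ has law $\pi$, and $s$ is uniform and independent of $y$. Conditionally on $g(y)=x'$, the new register $z'$ is the distributional transform of $\iota(y)$ under $\kappa_{x'}$. It is therefore uniform, and $\iota(y)$ is almost surely the $z'$-quantile of $\iota_*\kappa_{x'}$ \cite{Ruschendorf}. Consequently $B$ preserves $\pi_X\otimes{\rm Leb}$, and $y$ is almost surely a function of $B(x,z)$.

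Let $(x_n,z_n)_{n\in\Z}$ be the stationary process with this marginal that satisfies $(x_{n+1},z_{n+1})=B(x_n,z_n)$, and let $u_n$ be the value selected at time $n$. By the USP, $(x_n)$ is the solution for $(u_n)$. The law of $(u_n)$ thus belongs to $\mathcal R(\pi)$, and we call it a {\bf recycling input}.

\begin{proposition}\label{prop:recycle}
Every recycling input is lossless.
\end{proposition}

\begin{proof}
We show that $(x_0,u_{\ge0})$ determines $y_{-1}$. Let $p_n$ and $p_n'$ be the conditional probabilities of the realized word $u_0^{n-1}$ given $x_0$ and given $u_{<0}$, respectively. Once $x_0$ and this word are fixed, $z_1,\dots,z_n$ are fixed affine functions of $z_0$. The values of $z_0$ that produce the word therefore form an interval, of length $p_n$. On the event $\{p_n\to0\}$, the pair $(x_0,u_{\ge0})$ hence determines $z_0$, and with it $y_{-1}$.

By Birkhoff's theorem, $-\frac1n\log p_n'$ converges almost surely and in $L^1$. Let $Z$ be the invariant event on which the limit is zero. Outside $Z$ we have $p_n'\to0$. Since $x_0$ is a function of $u_{<0}$, we also have $\E[p_n/p_n']\le1$, so $\liminf p_n/p_n'<\infty$ by Fatou's lemma. As $p_n$ is non-increasing, $p_n\to0$ almost surely outside $Z$.

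Being invariant, $Z$ belongs to both $\sigma(u_{<0})$ and $\sigma(u_{\ge0})$ modulo null sets. If it has positive probability, the input conditioned on $Z$ has entropy rate zero. On $Z$, then, $u_{\ge0}$ alone determines $u_{<0}$, and hence $y_{-1}$.
\end{proof}

\begin{theorem}[{\bf Entropy balance}]\label{thm:balance}
Every plan satisfies $\eta(\pi)\le h^+(\pi)$, and every $\Theta\in\mathcal R(\pi)$ satisfies
\begin{equation}\label{eq:balance}
h(\Theta)=h^-(\pi)+H(y_0\mid x_1,u_{>0}).
\end{equation}
The entropy rates in $\mathcal R(\pi)$ fill the interval $[h^-(\pi),h^+(\pi)]$, and the minimizers are exactly the lossless inputs.
\end{theorem}

\begin{proof}
Let $\Theta\in\mathcal R(\pi)$. By stationarity and the chain rule,
\begin{align*}
I(y_0;u_1^m\mid x_1)&=H(u_1^m\mid x_1)-H(u_1^m\mid x_0,u_0)\\
&=H(u_0^{m-1}\mid x_0)-H(u_0^m\mid x_0)+H(u_0\mid x_0)\\
&=h^+(\pi)-H(u_m\mid x_0,u_0^{m-1}).
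\end{align*}
The last conditional entropy lies between $H(u_m\mid u_{<m})=h(\Theta)$ and $H(u_m\mid u_0^{m-1})$. Therefore
\begin{equation}\label{eq:duality}
\lim_{m\to\infty}I(y_0;u_1^m\mid x_1)=h^+(\pi)-h(\Theta).
\end{equation}
Apply this first to a lossless $\Theta$, which exists by Proposition \ref{prop:recycle}. Each finite-valued function $Q$ of $y_0$ then satisfies $H(Q\mid x_1)=\lim_m I(Q;u_1^m\mid x_1)\le h^+(\pi)$. Hence $\eta(\pi)\le h^+(\pi)$.

Since $\eta(\pi)$ is finite, the left side of \eqref{eq:duality} equals $\eta(\pi)-H(y_0\mid x_1,u_{>0})$ for every $\Theta\in\mathcal R(\pi)$. This is \eqref{eq:balance}. The remaining claims follow from \eqref{eq:upper}, Proposition \ref{prop:recycle}, and the affinity of $h$.
\end{proof}

\noindent{\bf Delayed systems.} For $k\ge1$, define a driven system on $X\times U^k$ by
\[
g^{[k]}\big(u,(x,v_1,\dots,v_k)\big)=\big(g(v_1,x),v_2,\dots,v_k,u\big).
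\]
It has the USP, and its state at time $n$ is $(x_{n-k},u_{n-k}^{n-1})$. Denote by $\pi_\Theta^{[k]}$ the plan of an input $\Theta$ for this system. Then $\mathcal R(\pi^{[k]}_\Theta)$ consists of the inputs that give $(x_0,u_0^k)$ the same law as $\Theta$ does. These sets shrink to $\Theta$ as $k\to\infty$.

\begin{lemma}\label{lem:delay}
If $\Theta\in\mathcal R(\pi)$, then $h^-(\pi_\Theta^{[k]})=h^-(\pi)$ for all $k$.
\end{lemma}

\begin{proof}
An input is lossless for $g^{[k]}$ exactly when $(x_{-k},u_{\ge-k})$ determines $u_{<-k}$, that is, when it is lossless for $g$. The set $\mathcal R(\pi^{[k]}_\Theta)\subset\mathcal R(\pi)$ contains such an input, and its entropy rate equals both sides.
\end{proof}

\section{Mixing inputs and the fixed points of the Foias operator}\label{sec:mixing}

A recycling input need not be ergodic, and the intermediate entropies in Theorem \ref{thm:balance} were obtained from convex combinations. In this section we replace these inputs by mixing ones, keeping both the plan and the entropy exactly. This requires a non-degeneracy condition.

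\begin{definition}
A plan is {\bf full} if it has the same null sets as $\theta\otimes\mu_\theta$ for some $\theta$ of full support in $U$.
\end{definition}

\subsection{The tails of Markov and of lossless inputs}

\begin{lemma}\label{lem:markov}
Let $\pi$ be a full plan.
\begin{description}
\item[(i)] The Markov input $\Lambda_\pi$ is a K-process.
\item[(ii)] If $\Theta\in\mathcal R(\pi)$ and $\Theta_s=(1-s)\Theta+s\Lambda_\pi$ with $0<s\le1$, then $\pi^{[k]}_{\Theta_s}$ is full for $g^{[k]}$, for every $k$.
\end{description}
\end{lemma}

\begin{proof}
{\bf (i)} Let $f$ be bounded and $\mathcal P$-measurable. For each $n$ it is a function of $u_{<n}$ and also of $u_{\ge n}$. The Markov property gives $f=\E[f\mid u_{<n}]=f_n(x_n)$ for a Borel function $f_n$. Thus $f_n(x)=f_{n+1}(g(u,x))$ almost everywhere for $\pi$, and hence for $\theta\otimes\mu_\theta$. Under white noise we then have $f_0(x_0)=f_{-n}(x_{-n})$ for all $n$. By Kolmogorov's zero-one law, $f_0$ is constant $\mu_\theta$-almost everywhere. So $f$ is constant.

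{\bf (ii)} The Foias fixed point of $g^{[k]}$ is $\mu_\theta\otimes\theta^k$. Since $U$ is finite, the law of $(x_0,u_0^k)$ under any element of $\mathcal R(\pi)$ is absolutely continuous with respect to $\mu_\theta\otimes\theta^{k+1}$. Under $\Lambda_\pi$ its density is $\frac{d\pi_X}{d\mu_\theta}(x_0)\prod_{j=0}^k q(y_j)/\theta(u_j)$. This is almost everywhere positive, because each $y_j$ has law $\theta\otimes\mu_\theta$ under the reference measure.
\end{proof}

We now construct lossless inputs whose Pinsker algebra is nearly uncorrelated with a given observable. The idea is to recycle in long blocks. Given the past, the register is uniform on an interval that typically contains the intervals of exponentially many words. We order the words so that every such interval sees the correct statistics. The tool is the {\bf Steinitz lemma} in the form of \cite{GS}: in a normed space of dimension $D$, finitely many vectors with sum zero and norms at most $\rho$ can be ordered so that all partial sums have norm at most $D\rho$.

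\begin{proposition}\label{prop:block}
Let $\pi$ be a full plan with $h^-(\pi)>0$, and let $\varphi:U\times X\to\R^d$ be bounded and Borel with $\int\varphi\,d\pi=0$. For every $\epsilon>0$ there is a lossless $\Theta\in\mathcal R(\pi)$ such that
\[
\E_\Theta\big|\E_\Theta[\varphi(y_0)\mid\mathcal P]\big|<\epsilon.
\]
\end{proposition}

\begin{proof}
Assume that $|\varphi|\le1$, abbreviate $h^\pm=h^\pm(\pi)$, and set $\gamma=h^-/3$. All limits below are taken as the block length $n$ tends to infinity.

{\bf Step 1. Blocks.} The system $(w,x)\mapsto g_{w_{n-1}}\circ\cdots\circ g_{w_0}(x)$ with input space $U^n$ has the USP. The law $\pi_n$ of $Y=(u_0^{n-1},x_0)$ under $\Lambda_\pi$ is a plan for it. By the Markov property in the two directions of time, its weights are
\[
q_n(Y)=\prod_{j=0}^{n-1}q(y_j),\qquad \kappa_n(Y)=\prod_{j=0}^{n-1}\kappa(y_j).
\]
Hence $h^-(\pi_n)=nh^-$. Since $\Lambda_\pi$ is ergodic by Lemma \ref{lem:markov},
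\begin{equation}\label{eq:aep}
\int\big|\log q_n+nh^+\big|\,d\pi_n=o(n),\qquad
\int\big|\log\kappa_n+n\eta(\pi)\big|\,d\pi_n=o(n).
\end{equation}
Put $\Phi(Y)=(\varphi(y_0),\dots,\varphi(y_{n-1}))$, and equip $(\R^d)^n$ with the norm $\|v\|=\frac1n\sum_j|v_j|$. As $\Lambda_\pi$ has a trivial tail, reverse martingale convergence gives
\begin{equation}\label{eq:mean}
\E\big\|\E[\Phi(Y)\mid x_0]\big\|\le\frac1n\sum_{j=0}^{n-1}\E\big|\E[\varphi(y_0)\mid u_{<-j}]\big|\longrightarrow0 .
\end{equation}

{\bf Step 2. Ordering the words.} Let $\delta_n=e^{-n(h^+-\gamma)}$ and $L=\{q_n\le\delta_n\}$. By \eqref{eq:aep}, $\pi_n(L^c)\to0$. Let $m(x)$ be the conditional mean of $\Phi$ given $x_0=x$ and $Y\in L$, with $m(x)=0$ if $L$ has conditional probability zero. By \eqref{eq:mean},
\[
\E\|m(x_0)\|\le\E\big\|\E[\Phi(Y)\mid x_0]\big\|+2\pi_n(L^c)\longrightarrow0 .
\]
For fixed $x$, the vectors $q_n(w,x)(\Phi(w,x)-m(x))$ with $(w,x)\in L$ have sum zero and norms at most $2\delta_n$. Order these words by the Steinitz lemma and place the other words last. Taking the first of the finitely many orderings that works makes the choice measurable in $x$.

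Let $w(z)$ be the word whose interval $\Delta(w,x)$ contains $z$. The integral of $(\Phi-m(x)){\bf 1}_L$ along $z\mapsto(w(z),x)$ over any initial segment lies between two consecutive partial sums, so its norm is at most $2nd\delta_n$. Every interval $J\subset[0,1]$ therefore satisfies
\begin{equation}\label{eq:steinitz}
\Big\|\int_J(\Phi{\bf 1}_L)(w(z),x)\,dz\Big\|\le|J|\,\|m(x)\|+4nd\,\delta_n .
\end{equation}

{\bf Step 3. The register given the past.} Run the recycling map for $\pi_n$ with these orderings. Write $W_i$ for the $i$th word, $z_i$ for the register, and $Y_i=(W_i,x_{ni})$. Each $Y_i$ has law $\pi_n$. By Proposition \ref{prop:recycle} and Theorem \ref{thm:balance}, the process $(W_i)$ has entropy rate $nh^-$.

For $r\ge1$ let $\mathcal G_r=\sigma(Y_{-r},\dots,Y_{-1})$. Given $x_{-nr}$, the register $z_{-r}$ is uniform. Prescribing $W_{-r},\dots,W_{-1}$ confines it to an interval on which $z_0$ is an affine function of it. The slope is positive, since $\kappa_n>0$ almost surely. So, given $\mathcal G_r$, the register $z_0$ is uniform on an interval $J_r$, and $|J_r|\le\kappa_n(Y_{-1})$ by \eqref{eq:recycle}. We claim that
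\begin{equation}\label{eq:long}
\sup_{r\ge1}\ {\rm P}\big(|J_r|<e^{n\gamma}\delta_n\big)\longrightarrow0 .
\end{equation}

The conditional information of $W_0$ given $\mathcal G_r$ is
\[
i_r=\log\frac{|J_r|}{|J_r\cap\Delta(Y_0)|},\qquad\text{and}\qquad \E[i_r]=H(W_0\mid\mathcal G_r)\ge nh^- .
\]
Let $N_r$ be the event that $\Delta(Y_0)\not\subset J_r$. At most two word intervals meet $J_r$ without being contained in it, so $\E[i_r{\bf 1}_{N_r}]\le2\max_p p\log(1/p)<1$. Outside $N_r$,
\[
i_r=\log\frac{|J_r|}{q_n(Y_0)}\le\log\kappa_n(Y_{-1})-\log q_n(Y_0).
\]
By \eqref{eq:aep}, the right side is within $o(n)$ of $nh^-$ in $L^1$. Thus $\E(i_r-nh^-)^+=o(n)$. Because $i_r-nh^-$ has non-negative mean, also $\E|i_r-nh^-|=o(n)$, uniformly in $r$.

It follows that, with probability tending to one uniformly in $r$,
\[
i_r\ge n(h^--\gamma/2)\qquad\text{and}\qquad q_n(Y_0)\ge e^{-n(h^++\gamma/2)} .
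\]
By Markov's inequality, the part of this event inside $N_r$ has probability $O(1/n)$. On the remaining part, $|J_r|=q_n(Y_0)e^{i_r}\ge e^{-n(h^+-2\gamma)}=e^{n\gamma}\delta_n$. This proves \eqref{eq:long}.

{\bf Step 4. Conclusion.} Applying \eqref{eq:steinitz} to $J_r$ gives
\[
\E\big\|\E[\Phi(Y_0)\mid\mathcal G_r]\big\|\le\pi_n(L^c)+\E\|m(x_0)\|+4nd\,e^{-n\gamma}+{\rm P}\big(|J_r|<e^{n\gamma}\delta_n\big).
\]
Fix $n$ such that the right side is at most $\epsilon/2$ for all $r$. Let $\Gamma$ be the $T^n$-invariant law of the concatenation of the words $W_i$. Letting $r\to\infty$, we obtain
\[
\frac1n\sum_{j=0}^{n-1}\E_\Gamma\big|\E_\Gamma[\varphi(y_j)\mid u_{<0}]\big|\le\epsilon/2 .
\]
Set $\Theta=\frac1n\sum_{j=0}^{n-1}T^j_*\Gamma$. Every $y_j$ has law $\pi$ under $\Gamma$, so $\Theta\in\mathcal R(\pi)$. Its entropy rate is $h^-$, so it is lossless. Finally, if $\psi$ is $\R^d$-valued with $|\psi|\le1$, then
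\[
\E_\Theta\langle\psi(u_{<-n}),\varphi(y_0)\rangle=\frac1n\sum_{j=0}^{n-1}\E_\Gamma\langle\psi(u_{<j-n}),\varphi(y_j)\rangle\le\epsilon/2 .
\]
The result follows because $\mathcal P\subset\sigma(u_{<-n})$.
\end{proof}

\subsection{Mixing inputs with a prescribed plan and entropy}

\begin{theorem}[{\bf Mixing at every entropy}]\label{thm:spectrum}
Let $\pi$ be a plan, let $t\in[h^-(\pi),h^+(\pi)]$, and put $\mathcal R_t=\{\Theta\in\mathcal R(\pi)\mid h(\Theta)=t\}$.
\begin{description}
\item[(i)] The set $\mathcal R_t$ is a dense $G_\delta$ in the compact set $\mathcal C=\{\Theta\in\mathcal R(\pi)\mid h(\Theta)\ge t\}$. In particular, a generic element of $\mathcal R(\pi)$ is lossless.
\item[(ii)] If $\pi$ is full, the weakly mixing inputs form a dense $G_\delta$ in $\mathcal R_t$.
\item[(iii)] If $\pi$ is full and $h^-(\pi)>0$, the K-processes form a dense $G_\delta$ in $\mathcal R_t$.
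\end{description}
\end{theorem}

\begin{proof}
{\bf (i)} Upper semicontinuity of $h$ makes $\mathcal C$ compact and $\mathcal R_t$ a $G_\delta$. Let $\Theta\in\mathcal C$. By Lemma \ref{lem:delay}, the set $\mathcal R(\pi_\Theta^{[\ell]})$ contains an input of entropy $h^-(\pi)$. A convex combination of that input with $\Theta$ lies in $\mathcal R_t$, and these combinations converge to $\Theta$ as $\ell\to\infty$.

{\bf (ii)} Let $\Theta\in\mathcal C$. With the notation of Lemma \ref{lem:markov}, put $\pi'=\pi^{[\ell]}_{\Theta_s}$. By that lemma, $\Lambda_{\pi'}$ is a K-process. By \eqref{eq:upper}, $h(\Lambda_{\pi'})\ge h(\Theta_s)\ge t$. For small $s$ and large $\ell$, all of $\mathcal R(\pi')$ is close to $\Theta$. Hence the weakly mixing inputs are dense in $\mathcal C$. They form a $G_\delta$, because $\Theta$ is weakly mixing exactly when $\Theta\otimes\Theta$ is ergodic, and the ergodic measures form a $G_\delta$. Now use {\bf (i)} and Baire's theorem.

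{\bf (iii)} Define
\[
D_k(\Theta)=H(u_0^k)-H(u_0^k\mid\mathcal P)=\inf_{m\ge0}I(u_m^{m+k};u_{<0}).
\]
An input is a K-process if and only if all the $D_k$ vanish, since $\mathcal P\subset\sigma(u_{\ge0})$. As $\mathcal R_t$ is a Baire space, it suffices to show that each set $\{D_k<\epsilon\}$ is open and dense in it.

To prove openness, consider the continuous functions
\[
D_{k,m,M}(\Theta)=I(u_m^{m+k};u_{-M}^{-1})+\Big[H(u_0^{m+k}\mid u_{-M}^{-1})-(m+k+1)t\Big].
\]
On $\mathcal R_t$ the bracket equals $I(u_0^{m+k};u_{<-M}\mid u_{-M}^{-1})$. It tends to zero as $M\to\infty$, and it dominates $I(u_m^{m+k};u_{<-M}\mid u_{-M}^{-1})$. Therefore $D_k=\inf_{m,M}D_{k,m,M}$ on $\mathcal R_t$, and $D_k$ is upper semicontinuous there.

To prove density, let $\Theta\in\mathcal R_t$ and take $\pi'$ as in {\bf (ii)}, with $\ell\ge k$. This plan is full, and $h^-(\pi')=h^-(\pi)>0$. Apply Proposition \ref{prop:block} to $g^{[\ell]}$ and $\pi'$, taking for $\varphi$ the centered vector of indicators of the values of $u_{-k}^0$. Entropy is uniformly continuous on a finite-dimensional simplex, so we obtain $\Theta'\in\mathcal R(\pi')$ with $h(\Theta')=h^-(\pi)$ and $D_k(\Theta')<\epsilon$.

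Some convex combination $\Theta''$ of $\Theta'$ and $\Lambda_{\pi'}$ has entropy $t$. On $\mathcal R(\pi')$, the entropy $H(u_0^k)$ is constant and $H(u_0^k\mid u_{<-m})$ is concave in the input. Hence $D_k$ is convex there, and $D_k(\Lambda_{\pi'})=0$ gives $D_k(\Theta'')<\epsilon$. Since $\Theta''\in\mathcal R(\pi')$, it is close to $\Theta$.
\end{proof}

\subsection{The inputs that realize the fixed point of the Foias operator}

From now on $\theta$ has full support. We write $\kappa_\theta$, $\eta_\theta$, and $h_\theta^-=H(\theta)-\eta_\theta$ for the quantities attached to the plan $\theta\otimes\mu_\theta$. The two classes of inputs in the introduction are
\[
\mathcal W_g(\theta)=\mathcal R(\theta\otimes\mu_\theta)\ \subset\ \mathcal S_g(\theta)=\{\Theta\mid u_0\sim\theta\text{ and }x_0\sim\mu_\theta\}.
\]
The first consists of the inputs with marginal $\theta$ that are white for $g$. The plans of the second form the set $\Pi_g(\theta)$ of couplings $\pi$ of $\theta$ and $\mu_\theta$ with $g_*\pi=\mu_\theta$.

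\begin{theorem}[{\bf Inputs that pass for white noise}]\label{thm:foias}
Let $g$ be a continuous driven system with finite input space, compact state space, and the USP, and let $\theta$ have full support.
\begin{description}
\item[(i)] The entropy rates in $\mathcal W_g(\theta)$ form the interval $[h_\theta^-,H(\theta)]$. Each value is attained by a weakly mixing input, and by a K-process if $h_\theta^->0$. For any given $k$, this input can be chosen so that $(x_0,u_0^k)$ has law $\mu_\theta\otimes\theta^{k+1}$.
\item[(ii)] The entropy rates in $\mathcal S_g(\theta)$ form the interval $[\tau_\theta,H(\theta)]$, where
\begin{equation}\label{eq:transport}
\tau_\theta=\min_{\pi\in\Pi_g(\theta)}\int c\,d\pi,\qquad c(u,x)=\log\frac{\kappa_\theta(u,x)}{\theta(u)} .
\end{equation}
Each value larger than $\tau_\theta$ is attained by a weakly mixing input, and by a K-process if $h_\theta^->0$.
\item[(iii)] Each of the two classes reduces to white noise if and only if $\eta_\theta=0$.
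\end{description}
\end{theorem}

\begin{proof}
{\bf (i)} The interval is given by Theorem \ref{thm:balance}. For the rest, apply Theorem \ref{thm:spectrum} to $g^{[k]}$ and the plan of white noise. That plan is full, its upper entropy is $H(\theta)$, and its lower entropy is $h_\theta^-$ by Lemma \ref{lem:delay}.

{\bf (ii)} Each $\pi\in\Pi_g(\theta)$ has a density $\rho\le1/\min_u\theta(u)$ with respect to $\theta\otimes\mu_\theta$. The two plans have the same $X$-marginal and the same image under $g$, so the weights of $\pi$ are $q=\rho\theta$ and $\kappa=\rho\kappa_\theta$. The density cancels in their ratio, and
\[
h^-(\pi)=\int\log\frac{\kappa}{q}\,d\pi=\int c\,d\pi .
\]
The admissible densities form a weak-$*$ compact subset of $L^\infty(\theta\otimes\mu_\theta)$, and $c$ is integrable because $\eta_\theta<\infty$. The minimum is therefore attained. The interval now follows from Theorem \ref{thm:balance} and the convexity of $\mathcal S_g(\theta)$.

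Values $t\ge h_\theta^-$ are covered by {\bf (i)}. If $\tau_\theta<t<h_\theta^-$, a proper convex combination of a minimizer with $\theta\otimes\mu_\theta$ is a full plan $\pi$ with $h^-(\pi)=t>0$. Theorem \ref{thm:spectrum} applies to it.

{\bf (iii)} If $\eta_\theta>0$, use {\bf (i)}. If $\eta_\theta=0$, then $\kappa_\theta=1$ almost everywhere, and so $\tau_\theta=H(\theta)$. White noise is the only input with marginal $\theta$ and entropy rate $H(\theta)$.
\end{proof}

\begin{remark}\label{rem:positive}
If the maps $g_u$ are injective and $\mu_\theta$ is not a point mass, then $h_\theta^->0$. Indeed, $h_\theta^-=I(u_0;x_1)$ by \eqref{eq:projection}. If this vanished, we would have $g_{u*}\mu_\theta=\mu_\theta$ for each $u$. Then $\mu_\theta$ would be the Foias fixed point for a constant input, which is a point mass.
\end{remark}

\begin{example}[{\bf The two minima can differ}]
Let $\theta$ be uniform on $U=\{0,1\}^3$, and let $X=\{0,1\}\times\{0,1\}^{\mathbb N}$. Define $g((\beta,v,v'),(\beta_0,s))$ to be $(\beta,vv's)$ if $\beta=\beta_0$ and $(\beta,vs)$ otherwise, where juxtaposition is concatenation. This system has the USP and $\mu_\theta$ is uniform. In the two cases $\kappa_\theta$ equals $1/2$ and $1/4$, so $c$ equals $2\log2$ and $\log2$. Hence $h_\theta^-=\frac32\log2$. Conditioning $\theta\otimes\mu_\theta$ on $\{\beta\ne\beta_0\}$ gives an element of $\Pi_g(\theta)$, and so $\tau_\theta=\log2$.
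\end{example}

\subsection{Self-similar measures and neural reservoirs}

For geometric systems the least entropy can be expressed through dimension, or bounded by the rate at which volume contracts.

\begin{corollary}[{\bf Self-similar measures}]\label{cor:similar}
Let the maps $g_u$ be similarities of $\R^N$ with ratios $r_u\in(0,1)$, restricted to an invariant closed ball. Put $\chi=-\sum_u\theta(u)\log r_u$, and suppose that $\mu_\theta$ is not a point mass. Then
\[
\tau_\theta=h_\theta^-=\chi\dim\mu_\theta,
\]
and $\mathcal W_g(\theta)$ contains a K-process with this entropy rate.
\end{corollary}

\begin{proof}
By \cite[Theorem 2.8]{FH}, under any input with plan $\pi$ the local dimension of the state law at $x_0$ exists almost surely. It equals the local projection entropy divided by the local Lyapunov exponent. These two functions have means $h^-(\pi)$ and $-\E\log r_{u_0}$. Under white noise their ratio is the constant $\dim\mu_\theta$. It is therefore the same constant under every input in $\mathcal S_g(\theta)$, which gives $h^-(\pi)=\chi\dim\mu_\theta$ for all $\pi\in\Pi_g(\theta)$. Conclude with Theorem \ref{thm:foias} and Remark \ref{rem:positive}.
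\end{proof}

Thus, even when overlaps make $\dim\mu_\theta$ smaller than $H(\theta)/\chi$, the same measure has another driving process for which dimension equals entropy divided by $\chi$. For $g(u,x)=ax+u$ with fair $\pm1$ inputs, $\mu_\theta$ is a Bernoulli convolution. Varj\'u \cite{Varju} proved that its dimension is one for all transcendental $a\in(1/2,1)$. For these $a$, the interval \eqref{eq:interval} is $[\log(1/a),\log2]$.

The next bound is an inequality of Margulis--Ruelle type. We include its short proof.

\begin{proposition}\label{prop:volume}
Suppose that $X\subset\R^N$ has positive volume and that each $g_u$ extends to a $C^1$ diffeomorphism between open sets. Then
\[
h_\theta^-\le-\int\log|\det Dg_u(x)|\,d(\theta\otimes\mu_\theta)(u,x).
\]
\end{proposition}

\begin{proof}
Drive the system with white noise from an independent initial state $\tilde x_0$ that is uniform on $X$. Each $\tilde x_n$ has a bounded density, and hence a finite differential entropy $S_n\le\log{\rm vol}(X)$. A change of variables gives
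\[
S_{n+1}-S_n=I(u_n;\tilde x_{n+1})+\E\log|\det Dg_{u_n}(\tilde x_n)| .
\]
The law of $\tilde x_n$ tends to $\mu_\theta$, and mutual information is weakly lower semicontinuous. The lower limit of the right side is therefore at least $h_\theta^-+\int\log|\det Dg_u|\,d(\theta\otimes\mu_\theta)$. It cannot be positive, since $S_n$ is bounded above.
\end{proof}

\begin{example}[{\bf Echo state networks}]
Let $U=\{-1,1\}$, $X=[-1,1]^N$, and $g(u,x)=\tanh(Cu+\alpha Ax)$ componentwise, with $A$ orthogonal, $0<\alpha<1$, and $0\ne C\in\R^N$. Along solutions, the argument of $\tanh$ has Euclidean norm at most $|C|/(1-\alpha)$. Since $-\log\tanh'(s)\le s^2$, Remark \ref{rem:positive} and Proposition \ref{prop:volume} give
\[
0<h_\theta^-\le N\log\frac1\alpha+\frac{|C|^2}{(1-\alpha)^2}.
\]
For fixed $N$, this bound is arbitrarily small when $\alpha$ is close to one and $|C|$ is small compared with $1-\alpha$. Some K-process of very small entropy is then exactly white for the network.
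\end{example}

Our last result concerns a bank of linear neurons $x\mapsto a_ix+u$ that share one input. We say that the bank {\bf detects dependence} if the following holds for every finite $U\subset\R$ and every $\theta$: white noise is the only input with marginal $\theta$ under which each neuron has its Foias fixed point as state law.

\begin{corollary}[{\bf A M\"untz-type criterion}]
A bank with distinct parameters $a_1,a_2,\ldots\in(0,1)$ detects dependence if and only if $\sum_i(1-a_i)=\infty$.
\end{corollary}

\begin{proof}
Suppose that the series converges, so that $\lambda=\sum_i\log(1/a_i)$ is finite. Choose $U$ and $\theta$ with $H(\theta)>\lambda$, and let $M=\max_{u\in U}|u|$. The whole bank is a driven system on the compact space $\prod_i[-M/(1-a_i),M/(1-a_i)]$, with the USP and with injective maps. Its lower entropy $I(u_0;x_1)$ is the supremum of those of its finite sub-banks, so it is at most $\lambda$ by Proposition \ref{prop:volume}. By Theorem \ref{thm:foias}, a K-process other than white noise is white for the entire bank.

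Suppose now that the series diverges, and let $\Theta$ have marginal $\theta$ and give each neuron its Foias fixed point. For an integer $p\ge1$, the function
\[
f_p(a)=\int\Big(\sum_{k\ge0}a^ku_{-k-1}\Big)^p\,d(\Theta-\theta^{\Z})
\]
is holomorphic in the unit disc, vanishes at each $a_i$, and is $O((1-|a|)^{-p})$. If $a_i\not\to1$, the identity theorem gives $f_p=0$. Otherwise, consider the disc $|a-1/2|<1/2$, where $|1-a|^2\le2(1-|a|)$. The function $(1-a)^{2p}f_p(a)$ is bounded there and its zeros violate the Blaschke condition, so again $f_p=0$.

For every $a\in(0,1)$, the two compactly supported state laws thus have the same moments and coincide. For small $a$ the map $u_{<0}\mapsto\sum_ka^ku_{-k-1}$ is injective, and hence $\Theta=\theta^{\Z}$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For continuous driven systems with finite input space, compact state space, and the USP, we have found the {\bf exact range of entropies} of the inputs whose state law is the Foias fixed point. If the next input must be independent of the state, the largest possible saving over white noise is the {\bf erasure entropy}. Without that requirement, the least entropy is the transport cost \eqref{eq:transport}. In the first case the optimum is attained by a {\bf K-process} whenever its entropy is positive.

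Two questions remain. First, we do not know whether an input of least entropy in $\mathcal W_g(\theta)$ can be chosen isomorphic to a Bernoulli shift when $h_\theta^->0$. If so, Sinai's factor theorem would give every ergodic system of entropy at least $h_\theta^-$ an observable that is white for $g$.

Second, the lower bound does not extend as it stands to real-valued inputs. Let $\zeta_1,\zeta_2$ be independent standard Gaussians, let $a=\cos\omega\in(0,1)$, and put $x_n=\zeta_1\cos n\omega+\zeta_2\sin n\omega$. The input $u_n=x_{n+1}-ax_n$ is independent of $x_n$ and has Kolmogorov--Sinai entropy zero, although $I(u_0;x_1)=\log(1/a)$. The least entropy for general input spaces remains to be determined.

\begin{thebibliography}{99}\small

\bibitem{AP} S. Alpern and V. S. Prasad. Coding a stationary process to one with prescribed marginals. {\it Ann. Probab.} 17 (1989), 1658--1663.

\bibitem{FH} D.-J. Feng and H. Hu. Dimension theory of iterated function systems. {\it Comm. Pure Appl. Math.} 62 (2009), 1435--1500.

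\bibitem{Furstenberg} H. Furstenberg. Noncommuting random products. {\it Trans. Amer. Math. Soc.} 108 (1963), 377--428.

\bibitem{GS} V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. {\it Funct. Anal. Appl.} 14 (1980), 125--126.

\bibitem{Jaeger} H. Jaeger. The ``echo state'' approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

\bibitem{Kieffer} J. C. Kieffer. On coding a stationary process to achieve a given marginal distribution. {\it Ann. Probab.} 8 (1980), 131--141.

\bibitem{LM} A. Lasota and M. C. Mackey. {\it Chaos, Fractals, and Noise}. Second edition, Springer, 1994.

\bibitem{MO} G. Manjunath and J.-P. Ortega. Transport in reservoir computing. arXiv:2209.07946. Statement numbers refer to the version of September 2022.

\bibitem{ME} I. Murray and L. T. Elliott. Driving Markov chain Monte Carlo with a dependent random stream. arXiv:1204.3187, 2012.

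\bibitem{Neal} R. M. Neal. How to view an MCMC simulation as a permutation, with applications to parallel simulation and improved importance sampling. arXiv:1205.0070, 2012.

\bibitem{OR1} J.-P. Ortega and F. Rossmannek. State-space systems as dynamic generative models. arXiv:2404.08717, 2024.

\bibitem{OR2} J.-P. Ortega and F. Rossmannek. Stochastic dynamics learning with state-space systems. arXiv:2508.07876, 2025.

\bibitem{RR} R. Raz and O. Reingold. On recycling the randomness of states in space bounded computation. {\it Proc. 31st ACM STOC} (1999), 159--168.

\bibitem{Rokhlin} V. A. Rokhlin. Lectures on the entropy theory of measure-preserving transformations. {\it Russian Math. Surveys} 22:5 (1967), 1--52.

\bibitem{Rudolph} D. J. Rudolph. {\it Fundamentals of Measurable Dynamics}. Oxford University Press, 1990.

\bibitem{Ruelle} D. Ruelle. Positivity of entropy production in nonequilibrium statistical mechanics. {\it J. Stat. Phys.} 85 (1996), 1--23.

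\bibitem{Ruschendorf} L. R\"uschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. {\it J. Statist. Plann. Inference} 139 (2009), 3921--3927.

\bibitem{Sigmund} K. Sigmund. Generic properties of invariant measures for Axiom A-diffeomorphisms. {\it Invent. Math.} 11 (1970), 99--109.

\bibitem{TBB} J. Townsend, T. Bird, and D. Barber. Practical lossless compression with latent variables using bits back coding. {\it Proc. ICLR}, 2019.

\bibitem{Varju} P. P. Varj\'u. On the dimension of Bernoulli convolutions for all transcendental parameters. {\it Ann. of Math.} 189 (2019), 1001--1011.

\bibitem{Walters} P. Walters. {\it An Introduction to Ergodic Theory}. Springer, 1982.

\end{thebibliography}

\end{document}
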